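\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M_\Lambda}
\newcommand{\cE}{\mathcal E}
\newcommand{\sS}{\mathsf S}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Approximate Cycles Are the Only Obstruction to Optimal Anchoring of Fixed-Coefficient Methods for Monotone Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator-side anchoring adds a vanishing Tikhonov term to an operator and leaves the base method unchanged. We determine for which base methods and step sizes this rule works robustly. The setting is an unconstrained monotone Lipschitz equation in Hilbert space, and the base method is any explicit method with fixed coefficients and exponentially fading memory. At each step size one of two things happens. In the first case, arbitrarily small relative errors in the query points can make the method cycle on a strongly monotone problem, and small anchor weights do not repair this. In the second case, the exact method with anchor weights \(\alpha/(k+\beta)\), for \(\alpha\) and \(\beta/\alpha\) large, has the optimal \(O(1/k)\) last-iterate residual. Without the anchor it then has last-iterate residual \(O(1/\sqrt k)\), and it converges linearly at the optimal order under strong monotonicity. We assume neither a Lyapunov function nor a small step size. The constants are independent of the dimension but are not explicit. For extragradient and past extragradient, the second case holds exactly when \(\eta L<1\) and \(\eta L<1/\sqrt3\), respectively.
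\end{abstract}

\section{Introduction}

Saddle points of smooth convex-concave functions, and equilibria of many games, are zeros of a monotone \(L\)-Lipschitz operator \(F\). A standard measure of an iterate \(x_k\) is its residual \(\norm{F(x_k)}\). If the starting point is at distance \(R\) from a solution, the best dimension-free guarantee after \(k\) queries is of order \(LR/k\), and anchored methods attain it \cite{yoon}.

Chen \cite{chen} proposed a rule for producing anchored methods. One takes a base method and lets it query
\begin{equation}\label{eq:Gk}
 G_k(x)=\eta F(x)+\delta_k(x-x_0),\qquad \delta_k\downarrow0,
\end{equation}
in place of \(\eta F\). Chen proved the \(O(LR/k)\) rate for extragradient (EG) and past extragradient (PEG) at \(\eta L=1/8\). The rule makes sense for any base method. Its analysis, however, needs a potential built from residuals that contracts on each regularized problem, and such a potential was found separately for each method.

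This requirement looks much stronger than convergence. Convergence proofs usually control the distance to a solution. Control of the residual is harder, and for EG and PEG it was first obtained in full generality with computer assistance \cite{glg,gtg,coz}. So one may ask whether acceleration by anchoring depends on special algebra in a few methods, or whether every method that converges is accelerated.

\paragraph{Contributions.}
We show that convergence is enough, provided it survives small relative errors in the query points. This holds for every explicit fixed-coefficient method with fading memory, with any number of queries per iteration, and at every step size. It is even enough to exclude periodic orbits of the perturbed method on finite-dimensional strongly monotone problems. This condition is also necessary for the anchored method to converge under such errors (Theorem~\ref{thm:criterion}). When it holds, the exact anchored method has last-iterate residual \(O(LR/k)\), for suitable weights of order \(1/k\). The unanchored method has last-iterate residual \(O(LR/\sqrt k)\), and its residual decays like \(\exp(-c\mu k/L)\) on \(\mu\)-strongly monotone problems (Theorem~\ref{thm:rates}).

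Each method therefore has one critical step size that governs both robust convergence and robust acceleration. We compute it for EG and for a family of optimistic methods containing PEG. We also show that it cannot in general be read off from linear problems.

\paragraph{Organization.}
Section~\ref{sec:setup} describes the class of methods and earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conclusion} discusses what remains open. Two short computations are in the appendices.

\section{Background and Preliminaries}\label{sec:setup}

\subsection{Problem Setup}

We absorb the step size by writing \(G=\eta F\) and \(\Lambda=\eta L\). Let \(\cM\) be the class of everywhere defined, monotone, \(\Lambda\)-Lipschitz operators on real Hilbert spaces. Monotonicity says that the \emph{slack}
\[
 \sigma(x,x')\coloneqq\ip{G(x)-G(x'),x-x'}
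\]
is nonnegative. If \(G\) has a zero \(x^*\), we put \(R=\norm{x_0-x^*}\). The zero of \(G_k\) is then within distance \(R\) of \(x_0\) \cite[Lemma~2]{chen}. Since \(G_k\) is \(\delta_k\)-strongly monotone,
\begin{equation}\label{eq:bias}
 \delta_k\norm{x-x_0}\le\norm{G_k(x)}+\delta_kR\qquad\text{for all }x.
\end{equation}

Real matrices act on tuples of vectors by linear combination, and \(\one\) is the all-ones column. For a sequence \(a=(a_k)_{k\in\mathbb Z}\), the symbol \(\norm a\) denotes its \(\ell^2\) norm. We write \((\sS a)_k=a_{k+1}\) and \(\Delta_j=\sS^j-I\). Unless stated otherwise, \(c\) and \(C\) are positive constants that depend only on the base method and on \(\Lambda\).

\subsection{Base Methods}

A \emph{base method} has a main iterate \(x_k\in\cH\), a memory \(w_k\in\cH^d\), and \(s\) query points \(y_k=(y_k^1,\dots,y_k^s)\) per iteration. A \emph{run} is a solution of
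\begin{equation}\label{eq:method}
\begin{aligned}
 y_k&=\one x_k+\mathbf Cw_k+\mathbf Dp_k+e_k,&\qquad p_k^i&=G_k(y_k^i),\\
 x_{k+1}&=x_k-b^\top p_k,& w_{k+1}&=\mathbf Aw_k+\mathbf Bp_k,
\end{aligned}
\end{equation}
from an arbitrary state \((x_0,w_0)\). The matrix \(\mathbf D\) is strictly lower triangular, so the method is explicit. The matrix \(\mathbf A\) has spectral radius below one, so the memory fades. The weights satisfy \(b^\top\one=1\), which normalizes the step size. No signs are assumed.

These are general linear methods in the sense of numerical analysis \cite{butcher}. They include momentum and optimistic methods with fixed parameters, and explicit Runge--Kutta methods. EG is \(y_k^1=x_k\), \(y_k^2=x_k-p_k^1\), \(b=(0,1)^\top\). PEG is \(y_k=x_k-p_{k-1}\), \(b=1\).

\paragraph{Runs and cycles.}
A run is \emph{unanchored} if \(\delta_k\equiv0\) and \emph{exact} if \(e_k\equiv0\). We measure it by
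\[
 r_k\coloneqq\bigl(\norm{p_k}^2+\norm{w_k}^2\bigr)^{1/2}.
\]
For \(0<\varepsilon\le1\), an \emph{\(\varepsilon\)-run} is a run with \(\norm{e_k}\le\varepsilon r_k\) for all \(k\). Only the query points are perturbed. An \emph{\(\varepsilon\)-cycle} is a periodic unanchored \(\varepsilon\)-run with \(r_k>0\) for all \(k\).

If \(\delta_k\le1\), Lipschitz continuity gives \(\norm{G_k(x_k)}\le Cr_k\) along \(\varepsilon\)-runs. It also gives \(r_k\le C(\norm{G_k(x_k)}+\norm{w_k})\) along exact runs.

\paragraph{Convolution form and damping.}
Put \(K_0=\mathbf D\) and \(K_l=\mathbf C\mathbf A^{l-1}\mathbf B\) for \(l\ge1\). These matrices decay exponentially. Let \((K*p)_k=\sum_{l\ge0}K_lp_{k-l}\) and \(g_k=b^\top p_k\). When \(p\) is bounded on \(\mathbb Z\) and \(w\) is the bounded solution of its recursion, the linear part of \eqref{eq:method} reads
\begin{equation}\label{eq:conv}
 y=\one x+K*p+e,\qquad \Delta_1x=-g.
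\end{equation}
Define
\[
 \kappa\coloneqq\sum_{l\ge0}K_l\one\in\mathbb R^s,\qquad \gamma\coloneqq-\tfrac12-b^\top\kappa .
\]
The number \(\gamma\) measures how much the method damps slow rotations. It equals \(1/2\) for EG and PEG, and \(-1/2\) for the forward step.

\subsection{Related Work}

\paragraph{Anchored methods.}
Anchoring originates with Halpern \cite{halpern}. Optimal rates for anchored extragradient and optimistic methods appear in \cite{yoon,leekim,tranluo,sohrabi}. The anchored forward step, which needs vanishing step sizes, is analyzed in \cite{chen,surina,caizheng}. Each of these works treats a specified update or parametric family. The closest work is \cite{chen}. We use its rule \eqref{eq:Gk} and its division of the error into progress, drift, and bias.

\paragraph{Unanchored last iterates.}
Golowich et al.\ \cite{golowich} showed that \(1/\sqrt k\) is the correct order for EG when the Jacobian is Lipschitz. Upper bounds for EG and PEG without that assumption are in \cite{glg,gtg,coz}. For PEG, \cite{gtg} assumes \(\eta L\le1/3\) and \cite{coz} assumes \(\eta L<1/2\).

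\paragraph{Feedback models and cycles.}
Methods of the form \eqref{eq:method} have been studied through quadratic constraints, which give sufficient conditions for convergence \cite{lessard,anagnostides}. Goujaud, Dieuleveut and Taylor \cite{gdt,gtd} use cycles to disprove convergence in convex minimization. Our result goes in the opposite direction, from the absence of cycles to rates.

\paragraph{Borrowed tools.}
The error model is patterned on the relative criterion of Solodov and Svaiter \cite{solodov}. Lemma~\ref{lem:avg} is a form of known facts about enlargements of monotone operators \cite{burachik,monteiro}. Stacking the cyclic shifts of an orbit is used in \cite{gtd}. The homotopy in Lemma~\ref{lem:track} follows Megretski and Rantzer \cite{megretski}. The argument for operators without zeros adapts a classical one for averaged maps \cite{bbr}.

\section{Main Results}\label{sec:main}

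\subsection{The Stability Criterion}

\begin{theorem}[Stability Criterion]\label{thm:criterion}
Fix a base method \eqref{eq:method} and \(\Lambda>0\). The following are equivalent.
\begin{enumerate}
\item[(a)] For some \(\varepsilon>0\), no strongly monotone \(G\in\cM\) on a finite-dimensional space has an \(\varepsilon\)-cycle.
\item[(b)] For some \(\varepsilon>0\), we have \(r_k\to0\) along every unanchored \(\varepsilon\)-run of every \(G\in\cM\) that has a zero.
\item[(c)] We have \(b\ge0\) and \(\gamma>0\), and \(r_k\to0\) along every exact unanchored run of every \(G\in\cM\) with \(\inf_x\norm{G(x)}=0\).
\item[(d)] There are \(\varepsilon,\alpha_0,\bar\delta,C>0\) with the following property. If \(G\in\cM\) has a zero and
\begin{equation}\label{eq:schedule}
 \delta_k=\frac{\alpha}{k+\beta},\qquad \alpha\ge\alpha_0,\qquad \beta\ge\alpha/\bar\delta,
\end{equation}
then every \(\varepsilon\)-run satisfies
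\[
 \min_{j\le k}\bigl(r_j+\norm{G(x_j)}\bigr)\le C\,\frac{\alpha R+\beta r_0}{k+\beta}\qquad\text{for all }k.
\]
\end{enumerate}
If these conditions fail, then for each \(\varepsilon>0\) there are a strongly monotone \(G\in\cM\) and \(\delta_*>0\) such that every schedule in \([0,\delta_*]\) admits an \(\varepsilon\)-run with \(\inf_kr_k>0\).
\end{theorem}

We call the method \emph{stable at \(\Lambda\)} if (a)--(d) hold. Conditions (a), (b), and (c) contain no rate, and (c) involves no errors. Each of them nevertheless forces the following bounds on the last iterate.

\begin{theorem}[Last-Iterate Residual Bounds]\label{thm:rates}
Let the base method be stable at \(\Lambda=\eta L\), and let \(F\) be monotone and \(L\)-Lipschitz with a zero. There are \(\alpha_0,\bar\delta,c,C>0\), depending only on the method and \(\Lambda\), such that exact runs satisfy the following for all \(k\ge0\).
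\begin{enumerate}
\item[(i)] With the anchor weights \eqref{eq:schedule}, \(\ \eta\norm{F(x_k)}\le C(\alpha R+\beta r_0)/(k+\beta)\).
\item[(ii)] Without an anchor, \(\ \eta\norm{F(x_k)}\le C(R+r_0)/\sqrt{k+1}\).
\item[(iii)] Without an anchor, if \(F\) is \(\mu\)-strongly monotone, \(\ \eta\norm{F(x_k)}\le C\exp(-c\mu k/L)\,r_0\).
\end{enumerate}
\end{theorem}

If \(w_0=0\), then \(r_0\le CR\), so (i) is the optimal order \(O(LR/k)\). Methods with \(\gamma\le0\) or with a negative weight are unstable at every \(\Lambda\). For unstable methods our conclusion concerns perturbed runs only.

\subsection{The Critical Step Size}

\begin{corollary}[Critical Step Size]\label{cor:threshold}
For each base method there is \(\Lambda_*\in[0,\infty]\) such that the method is stable exactly when \(\eta L<\Lambda_*\). We have \(\Lambda_*>0\) if and only if \(b\ge0\) and \(\gamma>0\). For EG, \(\Lambda_*=1\). For the optimistic method \(y_k=x_k-\theta p_{k-1}\), \(x_{k+1}=x_k-p_k\), with \(\theta>1/2\),
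\[
 \Lambda_*=\frac1\theta\sqrt{\frac{2\theta-1}{2\theta+1}} .
\]
In particular, \(\Lambda_*=1/\sqrt3\) for PEG.
\end{corollary}

The proof is in Appendix~\ref{app:threshold}. In these examples a linear operator attains the threshold. This is not true in general. Fix \(\Lambda\in(0,1)\), put \(M=(4-2\Lambda)/\Lambda^2\), and consider
\[
 y^1=x,\quad y^2=x-p^1,\quad y^3=x+p^1,\quad y^4=x-p^1-M(p^2+p^3-2p^1),\quad x^+=x-p^4 .
\]
On affine operators this method is EG. On the strongly monotone function \(G(x)=\frac\Lambda2(x+(x-1)_+)\), the point \(x=1\) gives \(y^4=0\) and is a spurious fixed point. Hence \(\Lambda_*\le\Lambda\), which can be arbitrarily small.

\paragraph{Proof outline.}
The proofs pass through one intermediate object. A \emph{wandering run} of \(G\) is a solution of \eqref{eq:conv} on all of \(\mathbb Z\), with \(e=0\) and \(p_k^i=G(y_k^i)\), such that
\[
 p\ne0,\qquad \ip{p_k^i,p_{k'}^{i'}}\text{ depends only on }i,\ i',\ k-k',\qquad \norm{x_k-x_0}=o(|k|).
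\]
Its residual does not decay and its mean velocity is zero. It may be unbounded, and \(G\) may have no zero. We show that (a)--(d) are all equivalent to
\begin{equation}\label{eq:W}
 b\ge0,\qquad\gamma>0,\qquad\text{and no }G\in\cM\text{ has a wandering run.}\tag{W}
\end{equation}
First, a wandering run can be closed into \(\varepsilon\)-cycles (Proposition~\ref{prop:close}). Second, if a run oscillates without building up slack, then the operator is almost invariant in the direction of travel. Removing that travel and passing to a limit gives a wandering run. So \eqref{eq:W} bounds the oscillation of every run (Proposition~\ref{prop:osc}). Third, this bound takes the place of a contracting residual potential in the tracking argument (Lemma~\ref{lem:track}).

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preparatory Lemmas}

The first lemma says that \(G\) is nearly affine on the convex hull of points with small mutual slack.

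\begin{lemma}[Averages of graph points]\label{lem:avg}
Let \(G\in\cM\), and let \(\pi,\pi'\) be probability weights on finitely many points \(a_l\), with means \(\bar a,\bar a'\). Put \(\bar f=\sum_l\pi_lG(a_l)\) and \(\Gamma=\frac12\sum_{l,l'}\pi_l\pi_{l'}\sigma(a_l,a_{l'})\). Then
\[
 \sum_l\pi_l\sigma(\bar a,a_l)=\Gamma,\qquad \norm{G(\bar a)-\bar f}^2\le4\Lambda\Gamma,\qquad
 \sigma(\bar a,\bar a')\le\sum_l\pi'_l\sigma(\bar a,a_l)+\sum_l\pi_l\sigma(\bar a',a_l).
\]
\end{lemma}

\begin{proof}
Expanding the products gives, for every \(x\),
\begin{equation}\label{eq:transport}
 0\le\sum_l\pi_l\sigma(x,a_l)=\ip{G(x)-\bar f,x-\bar a}+\Gamma .
\end{equation}
The choice \(x=\bar a\) proves the first claim. With \(v=G(\bar a)-\bar f\) and \(x=\bar a-v/(2\Lambda)\), the right side is at most \(\Gamma-\norm v^2/(4\Lambda)\), which proves the second. Finally, apply \eqref{eq:transport} to \(\pi\) at \(\bar a'\) and to \(\pi'\) at \(\bar a\). The sum is \(\sigma(\bar a,\bar a')+\sum_{l,l'}\pi_l\pi'_{l'}\sigma(a_l,a_{l'})\), which proves the third.
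\end{proof}

Write \(\ip{p,y}_b=\sum_ib_i\ip{p^i,y^i}\) and \(\norm y_b^2=\ip{y,y}_b\).

\begin{lemma}[One-step inequality]\label{lem:step}
Suppose \(\gamma>0\). For \(x\in\cH\) and \(y,p\in\cH^s\), put \(g=b^\top p\) and
\(h^2=\norm{p-\one g}^2+\norm{y-\one x-\kappa g}^2\). Then, with constants depending only on the method,
\begin{equation}\label{eq:step}
 \norm{x-g}^2-\norm x^2+2\ip{p,y}_b+c\norm p^2\le Ch^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have \(\ip{p,y}_b=\ip{g,x}+b^\top\kappa\norm g^2+O(h\norm g+h^2)\). The first three terms of \eqref{eq:step} therefore equal \(-2\gamma\norm g^2+O(h\norm g+h^2)\). Now use Young's inequality and \(\norm p\le\sqrt s\norm g+h\).
\end{proof}

The quantity \(h\) is a seminorm in \((x,y,p)\), and a common translation of \(x\) and the \(y^i\) does not change it. We write \(h_k\) for its value at time \(k\). Define the \emph{oscillation} of a sequence in \(\cH^s\) by
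\[
 \osc(p)^2\coloneqq\norm{\Delta_1p}^2+\norm{p-\one b^\top p}^2 .
\]
Under \eqref{eq:conv} we have \(y-\one x-\kappa g=K*(p-\one g)+\sum_lK_l\one(\sS^{-l}g-g)+e\). Since \(\sum_ll\norm{K_l}<\infty\),
\begin{equation}\label{eq:dev}
 \sum_kh_k^2\le C\bigl(\osc(p)^2+\norm e^2\bigr).
\end{equation}
The same holds for periodic sequences, with sums over one period.

\begin{lemma}[Lowering the Lipschitz constant]\label{lem:yosida}
If a strongly monotone \(\Lambda'\)-Lipschitz operator has an \(\varepsilon\)-cycle, with \(\varepsilon\le1/2\), then some strongly monotone \((\Lambda'^{-2}+\varepsilon^2)^{-1/2}\)-Lipschitz operator on the same space has a \(2\varepsilon\)-cycle.
\end{lemma}

\begin{proof}
The Yosida approximation \(y+\varepsilon G(y)\mapsto G(y)\) is everywhere defined and strongly monotone. Its Lipschitz bound follows from \(\norm{v+\varepsilon v'}^2\ge\norm v^2+\varepsilon^2\norm{v'}^2\) for \(\ip{v,v'}\ge0\). Keep \(x,w,p\), and replace \(y\) by \(y+\varepsilon p\).
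\end{proof}

\subsection{Closing a Wandering Run}

\begin{proposition}[Closing]\label{prop:close}
If \(b\ge0\) and some \(G\in\cM\) has a wandering run, then condition (a) fails.
\end{proposition}

\begin{proof}
We follow the run for a long time, return to the start, and add an operator that supplies the force needed for the return. In this proof, constants may depend on the run, and \(o(1)\) refers to the limit \(W\to\infty\).

\paragraph{Step 1: The slack is bounded.}
By stationarity, \(\norm{x_{k+1}-x_{k'+1}}=\norm{x_k-x_{k'}}\). Equivalently,
\begin{equation}\label{eq:stationary}
 \ip{g_k-g_{k'},x_k-x_{k'}}=\tfrac12\norm{g_k-g_{k'}}^2 .
\end{equation}
The sequences \(p\) and \(y-\one x\) are bounded, so \(\sum_ib_i\sigma(y_k^i,y_{k'}^i)\le C\). Hence
\begin{equation}\label{eq:slackbound}
 \sigma(y_k^i,y_{k'}^i)\le C\qquad\text{for all }k,k'\text{ and all }i\text{ with }b_i>0 .
\end{equation}

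\paragraph{Step 2: A loop.}
For a large integer \(W\), put
\[
 V=\Bigl\lceil1+\max_{0\le k\le W}\norm{x_k-x_0}\Bigr\rceil,\qquad T=\lceil\sqrt{VW}\rceil,\qquad N=W+2V+T .
\]
Then \(V=o(T)\) and \(T=o(W)\). Let \([l]\) denote the point mass at \(l\). Let \(\pi^*\) be the average of \([0]\), \([W]\), and the uniform distribution on \(\{0,\dots,W\}\).

For each delay \(a\in\{0,\dots,T-1\}\), define an \(N\)-periodic sequence of distributions \(\pi_k\). It equals \([k]\) for \(0\le k\le W\), and then stays at \([W]\) for \(a\) steps. It moves linearly to \(\pi^*\) in \(V\) steps and linearly to \([0]\) in \(V\) more. It stays at \([0]\) for the rest of the period. Call \(k\) a \emph{moving time} if \(\pi_k\) is not a point mass.

Put \(\bar x_k=\sum_l\pi_k(l)x_l\) and \(\bar y_k^i=\sum_l\pi_k(l)y_l^i\), with one exception: at moving times, a query with \(b_i=0\) copies a fixed query of positive weight. Let \(\bar p_k^i=G(\bar y_k^i)\). The vectors \(\bar x_{k+1}-\bar x_k\) and \(\bar y_k^i-\bar x_k\) are \(O(1)\). So is \(\bar p_k\), by \eqref{eq:slackbound} and Lemma~\ref{lem:avg}.

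Let \(b_i>0\). At a moving time, \(\pi_k=(1-t)[l]+t\pi^*\) with \(l\in\{0,W\}\) and \(t>0\), so \(\Gamma\le Ct\). The first identity of Lemma~\ref{lem:avg} gives \(\sum_l\pi^*(l)\sigma(\bar y_k^i,y_l^i)\le C\), that is,
\begin{equation}\label{eq:moving}
 \sigma(\bar y_k^i,y_0^i)+\sigma(\bar y_k^i,y_W^i)+\frac1W\sum_{l=0}^W\sigma(\bar y_k^i,y_l^i)\le C .
\end{equation}
The third part of the lemma now gives \(\sigma(\bar y_k^i,\bar y_{k'}^i)\le C\) for \(W\le k,k'\le N\).

\paragraph{Step 3: The missing force is almost monotone.}
Let \(\mathbb E\) denote the average over \(k\bmod N\) and over \(a\). Define
\[
 u=-\Delta_1\bar x-b^\top\bar p,\qquad \bar e=\bar y-\one\bar x-K*\bar p .
\]
Both are \(O(1)\). For \(0\le k<W\), we have \(u_k=0\), and \(\bar e_k\) is exponentially small in \(k\). Therefore
\[
 \mathbb E\norm{u_k}^2=o(1),\qquad\mathbb E\norm{\bar e_k}^2=o(1),\qquad\mathbb E\norm{\bar p_k}^2\to\norm{p_0}^2>0 .
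\]
We claim that, uniformly in the lag \(j\),
\begin{equation}\label{eq:almost}
 \mathbb E\ip{\Delta_ju_k,\Delta_j\bar x_k}\ge-o(1).
\end{equation}
Periodic summation by parts turns the left side into
\[
 \mathbb E\Bigl[\tfrac12\norm{\Delta_j\Delta_1\bar x_k}^2-\ip{b^\top\Delta_j\bar p_k,\Delta_j\bar x_k}\Bigr].
\]
By \eqref{eq:stationary}, the bracket vanishes when \(k\) and \(k+j\) both lie in \([0,W)\) modulo \(N\). The other pairs form a fraction \(O(T/W)\), and for them the bracket is at least \(-C-\sum_ib_i\sigma(\bar y_k^i,\bar y_{k+j}^i)\). This slack is \(O(1)\) unless one time is moving and the other lies in \([0,W)\).

There are fewer than \(2V\) moving points, and their locations do not depend on \(a\). As \(a\) varies, the partner of such a point at lag \(\pm j\) runs through distinct times. By \eqref{eq:moving}, its slack averaged over \(a\) is \(O(W/T)\). These pairs contribute \(O(V/T)\) in total, which proves \eqref{eq:almost}.

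\paragraph{Step 4: An operator that supplies the force.}
Replace each vector \(\bar x_k\) by the tuple of all \(\bar x_{k+l}\), over \(l\bmod N\) and all delays, with the averaged inner product. Do the same for the other sequences, and let \(G\) act coordinatewise. The estimates of Step~3 now hold at each \(k\), without \(\mathbb E\).

Fix small \(\lambda,\tau>0\). Let \(\mathbf e_k\) be the standard basis of \(\mathbb R^N\), indexed modulo \(N\), and put \(u'_k=\tau(\mathbf e_k-\one/N)\). These vectors sum to zero, so \(x'_{k+1}=x'_k-u'_k\) has a periodic solution. Let \(y'_k=x'_k+u'_k/\lambda\). The argument for \eqref{eq:stationary} gives
\[
 \ip{u'_k-u'_{k'},y'_k-y'_{k'}}=\tau^2+\lambda^{-1}\norm{u'_k-u'_{k'}}^2\qquad\text{for }k\not\equiv k' .
\]
In the direct sum, put \(\hat x_k=(\bar x_k,x'_k)\), \(\hat y_k^i=(\bar y_k^i,y'_k)\), and \(v_k=(u_k,u'_k)-\mu b^\top\hat y_k\). Take \(W\) large and then \(\mu\in(0,\lambda)\) small. By \eqref{eq:almost} and \(\norm{u_k}=o(1)\),
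\[
 \ip{v_k-v_{k'},\hat y_k^i-\hat y_{k'}^{i'}}\ge\lambda^{-1}\norm{v_k-v_{k'}}^2\qquad\text{for all }k,k',i,i' .
\]
Indeed, the spare term \(\tau^2\) covers all errors when \(k\not\equiv k'\), and both sides vanish when \(k\equiv k'\).

Thus \(\hat y_k^i\mapsto2v_k/\lambda-\hat y_k^i\) is well defined and nonexpansive. By Kirszbraun's theorem \cite{kirszbraun} it has a nonexpansive extension \(Q\) to the whole space. The operator \(E=\lambda(I+Q)/2\) is monotone and \(\lambda\)-Lipschitz, and \(E(\hat y_k^i)=v_k\). Hence
\[
 \hat G=(G\oplus0)+E+\mu I
\]
is strongly monotone and \((\Lambda+2\lambda)\)-Lipschitz. Its values at the query points are
\[
 \hat p_k^i=(\bar p_k^i+u_k,\,u'_k)+\mu(\hat y_k^i-b^\top\hat y_k).
\]
They satisfy \(\hat x_{k+1}=\hat x_k-b^\top\hat p_k\) exactly. The query error \(\hat y-\one\hat x-K*\hat p\) is \(O(\tau/\lambda+\mu)+o(1)\), while \(\norm{\hat p_k}\) stays close to \(\norm{p_0}\).

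Given \(\varepsilon\le1/2\), choose \(\lambda\) so that \((\Lambda+2\lambda)^{-2}+\varepsilon^2\ge\Lambda^{-2}\). Then choose \(\tau\), \(W\), and \(\mu\), in that order, to obtain an \(\varepsilon\)-cycle. Lemma~\ref{lem:yosida} gives a \(2\varepsilon\)-cycle of a strongly monotone operator in \(\cM\). Finally, restrict that operator to the span of the finitely many vectors in the cycle, and project its values onto the span. This preserves the cycle, strong monotonicity, and the Lipschitz bound.
\end{proof}

\subsection{The Oscillation Bound}

The next estimate is the core of the argument. Its right side contains no term proportional to \(\norm p^2\), so it remains useful when the iterates travel much faster than they oscillate.

\begin{proposition}[Oscillation bound]\label{prop:osc}
Assume \eqref{eq:W}. For every \(\vartheta>0\) there is an integer \(J\) with the following property. Let \(G\in\cM\), and let \eqref{eq:conv} hold on \(\mathbb Z\) with \(p,e\in\ell^2\). Put
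\[
 f_k^i=G(y_k^i),\qquad u=p-f,\qquad\Sigma_j=\sum_k\ip{\Delta_jf_k,\Delta_jy_k}_b\ge0 .
\]
Then
\[
 \osc(p)^2\le\vartheta\max_{1\le j\le J}\bigl(\Sigma_j+\norm{\Delta_jp}^2\bigr)+J\bigl(\norm e^2+\osc(u)^2\bigr).
\]
\end{proposition}

\begin{proof}
Suppose this fails for some \(\vartheta\). The class \(\cM\) is invariant under \(G\mapsto tG(\cdot/t)\). So for each \(n\) there are data with
\[
 \osc(p)=1,\qquad\Sigma_j+\norm{\Delta_jp}^2\le1/\vartheta\quad(j\le n),\qquad\norm e^2+\osc(u)^2\le1/n .
\]
We suppress the index \(n\). The symbols \(O\) and \(o\) refer to \(n\to\infty\), and to the \(\ell^2\) norm when applied to sequences. We construct a wandering run.

\paragraph{Step 1: Choice of a time scale.}
Let \(\nu_n\) be the spectral measure of \(g\) on \([-\pi,\pi]\), so that \(\norm{\Delta_jg}^2=\int|\mathrm e^{\ii j\omega}-1|^2\,d\nu_n\). Averaging over \(j\le n\) shows that the measures \(m_n=\min(1,n^2\omega^2)\nu_n\) have bounded mass. Pass to a subsequence on which \(m_n\{|\omega|\ge1/N\}\) converges for every integer \(N\). The limits \(\Phi_N\) increase to a finite number \(\Phi\). Choose integers \(T=T_n\to\infty\) so slowly that \(T^2\le n\) and \(m_n\{|\omega|\ge T^{-2}\}\to\Phi\).

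Write \(M_T=T^{-1}\sum_{l=0}^{T-1}\sS^l\), and let \(v=M_Tg=-\Delta_Tx/T\). We claim that
\begin{equation}\label{eq:scale}
 \norm{g-v}=O(1),\qquad\norm{\Delta_1v}+\norm{\Delta_Tv}=o(1),\qquad\lim_{W\to\infty}\limsup_{n\to\infty}\norm{M_W(g-v)}=0 .
\end{equation}
The bounds on \(g-v\) and on \(\Delta_1v=\Delta_Tg/T\) follow from \(\max_{j\le T}\norm{\Delta_jg}=O(1)\). For the other two, split the spectral integral of the squared norm into three ranges.
\begin{itemize}
\item On \(|\omega|<T^{-2}\), the squared multipliers are at most \(T^2\omega^2\le T^{-2}\min(1,n^2\omega^2)\). This range contributes \(O(T^{-2})\).
\item The range \(T^{-2}\le|\omega|<1/N\) contributes at most \(4(\Phi-\Phi_N)+o(1)\).
\item The range \(|\omega|\ge1/N\) contributes \(O(N^2/T^2)\) to \(\norm{\Delta_Tv}^2\) and \(O(N^2/W^2)\) to \(\norm{M_W(g-v)}^2\).
\end{itemize}
Letting \(N\to\infty\) last proves \eqref{eq:scale}.

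\paragraph{Step 2: Every query has sublinear slack.}
Let \(\Sigma_T^i=\ip{\Delta_Tf^i,\Delta_Ty^i}\), with the inner product of \(\ell^2\). Since \(T^2\le n\), we have \(\norm{\Delta_Tf}\le\norm{\Delta_Tp}+T\osc(u)=O(1)\). Also \(\Delta_Ty^i=-Tv+O(1)\). Hence
\[
 \Sigma_T^i-\Sigma_T=-T\ip{f^i-b^\top f,\Delta_T^*v}+O(1)=o(T),
\]
because \(\norm{f^i-b^\top f}\le\osc(p)+\osc(u)\) and \(\norm{\Delta_T^*v}=\norm{\Delta_Tv}=o(1)\). Thus \(\Sigma_T^i=o(T)\) for every \(i\), including those with \(b_i=0\).

\paragraph{Step 3: Removing the mean velocity.}
We now treat a whole sequence as a single point of \(\ell^2\). Put
\[
 P_k=\sS^k(p-\one v),\qquad X_0=0,\qquad X_{k+1}=X_k-b^\top P_k,\qquad Y=\one X+K*P .
\]
The Gram matrix of \(P\) is stationary, and \(\norm{P_0}=O(1)\). Moreover \(\osc(p-\one v)\to1\), so \(\norm{P_0}\) is bounded away from zero. Define an operator on \(\ell^2\), coordinate by coordinate, by
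\[
 \mathbf G(\xi)=G(x+\xi)+b^\top u-v .
\]
It takes a value in \(\ell^2\) at \(\xi=y^1-x\). It therefore maps \(\ell^2\) to itself and belongs to \(\cM\). We claim that, for fixed \(k\) and \(i\),
\begin{equation}\label{eq:approxgraph}
 \mathbf G(Y_k^i)=P_k^i+o(1).
\end{equation}

Since \(\Delta_1v=o(1)\) and \(e=o(1)\), equation \eqref{eq:conv} gives
\[
 x+Y_k^i=\sS^ky^i+(k-\kappa_i)v+o(1).
\]
The vector \(v\) may be very large. However, \eqref{eq:scale} gives \(\sS^{k\mp T}y^i-\sS^ky^i=\pm Tv+o(T)\). Take the upper sign if \(k\ge\kappa_i\) and the lower sign otherwise, and let \(t=|k-\kappa_i|/T\). For large \(n\) we have \(t\le1\) and
\[
 x+Y_k^i=(1-t)\,\sS^ky^i+t\,\sS^{k\mp T}y^i+o(1).
\]
Apply Lemma~\ref{lem:avg} to this convex combination in each coordinate, and sum. This gives
\[
 \norm{G(x+Y_k^i)-\sS^kf^i}\le\bigl(4\Lambda t\,\Sigma_T^i\bigr)^{1/2}+t\norm{\Delta_Tf^i}+o(1)=o(1),
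\]
by Step~2. Finally \(\sS^kf^i=P_k^i+v-b^\top u+o(1)\), which proves \eqref{eq:approxgraph}.

\paragraph{Step 4: Passing to the limit.}
Take the ultraproduct of these Hilbert spaces along a free ultrafilter on the indices \(n\) \cite{heinrich}. It consists of bounded families of vectors, with the limiting inner product, modulo null families. By \eqref{eq:approxgraph}, \(\mathbf G(0)=O(1)\), so the operators \(\mathbf G\) induce an operator in \(\cM\) on the ultraproduct. The limits of \(X,Y,P\) satisfy \eqref{eq:conv} with \(e=0\), because the convolution converges uniformly in \(n\). They satisfy \eqref{eq:approxgraph} exactly. The limit of \(P\) is stationary and nonzero. Since \(X_W=-WM_W(g-v)\), the last part of \eqref{eq:scale} gives sublinear growth. This is a wandering run, contrary to \eqref{eq:W}.
\end{proof}

\subsection{The Tracking Estimate}

\begin{lemma}[Tracking estimate]\label{lem:track}
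Assume \eqref{eq:W}. There are \(\bar\delta\in(0,1/4]\) and \(\alpha_0\ge1\) with the following property. Let \(G\in\cM\) have a zero. Consider a run from time \(m\) with finitely many nonzero errors and with weights \(\delta_k=\alpha/(\min\{k,n\}+\beta)\), where
\[
 n\ge m,\qquad\alpha\ge\alpha_0,\qquad\delta\coloneqq\delta_m\le\bar\delta,\qquad\delta_n\ge\delta/4 .
\]
Set \(p_k=e_k=0\) for \(k<m\). Put \(\rho=\norm{G_m(x_m)}+\norm{w_m}\) and \(\Theta=\rho^2+\delta^2R^2/\alpha\). Then
\begin{align}
 \sup_{k\ge m}r_k^2+\osc(p)^2+\sum_{k\ge m}h_k^2&\le C\bigl(\Theta+\norm e^2\bigr),\label{eq:T1}\\
 \sum_{k\ge m}r_k^2&\le C\bigl(\Theta/\delta+\norm e^2\bigr).\label{eq:T2}
\end{align}
For constant weights \(\delta\in(0,\bar\delta]\), these bounds hold with \(\Theta=\rho^2\), even if \(G\) has no zero.
\end{lemma}

\begin{proof}
In Steps 1--3 we assume \(p\in\ell^2\). Step~4 removes this assumption. For constant weights, all terms containing \(1/\alpha\) are absent.

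For \(k<m\), set \(x_k=x_m\), \(y_k=\one x_m\), and \(\delta_k=\delta\); the symbol \(x_0\) still denotes the anchor. Then \eqref{eq:conv} holds on \(\mathbb Z\), with errors \(\tilde e_k=e_k+\mathbf C\mathbf A^{k-m}w_m\) for \(k\ge m\) and zero before. Note that \(\norm{\tilde e}\le\norm e+C\rho\). In the notation of Proposition~\ref{prop:osc},
\begin{equation}\label{eq:u}
 u_k=\delta_k(y_k-\one x_0)-1_{\{k<m\}}\,\one G_m(x_m).
\end{equation}
Write \(Z=\delta\norm p^2\).

\paragraph{Step 1: Drift.}
Let \(1\le j\le1/\delta\). We have \(0\le\delta_k-\delta_{k+j}\le j\delta^2/\alpha\). The difference vanishes unless \(m-j<k<n\), which leaves at most \(4\alpha/\delta\) indices. By \eqref{eq:bias}, \(\delta\norm{y_k^i-x_0}\) is at most \(4\norm{p_k}+\delta R\) for \(k\ge m\), and at most \(\rho+\delta R\) for \(k<m\). Therefore
\begin{equation}\label{eq:drift}
 \frac1\delta\sum_k(\delta_k-\delta_{k+j})^2\norm{y_k-\one x_0}^2\le Cj^2\bigl(\Theta+Z/\alpha^2\bigr).
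\end{equation}
Equation \eqref{eq:conv} gives \(\osc(y)\le C(\norm p+\norm{\tilde e})\). Together with \eqref{eq:u} and \eqref{eq:drift} for \(j=1\), this yields
\begin{equation}\label{eq:oscu}
 \osc(u)^2\le C\bigl(\Theta+\norm e^2+\delta Z\bigr).
\end{equation}

\paragraph{Step 2: Comparison with a shifted run.}
Put
\[
 \cE_j=\sup_k\norm{\Delta_jx_k}^2+\Sigma_j+\norm{\Delta_jp}^2+\delta\norm{\Delta_jx}^2 ,
\]
which is finite. We claim that, with \(C_1\) independent of \(j\le1/\delta\),
\begin{equation}\label{eq:Ej}
 \cE_j\le C_1\Bigl(\osc(p)^2+\norm e^2+j^2\bigl(\Theta+Z/\alpha^2\bigr)\Bigr).
\end{equation}
Apply Lemma~\ref{lem:step} to \((\Delta_jx_k,\Delta_jy_k,\Delta_jp_k)\):
\[
 \norm{\Delta_jx_{k+1}}^2-\norm{\Delta_jx_k}^2+2\ip{\Delta_jp_k,\Delta_jy_k}_b+c\norm{\Delta_jp_k}^2\le C(h_k^2+h_{k+j}^2).
\]
By \eqref{eq:u}, the inner product equals
\begin{multline*}
 \ip{\Delta_jf_k,\Delta_jy_k}_b+\delta_{k+j}\norm{\Delta_jy_k}_b^2\\
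 -(\delta_k-\delta_{k+j})\ip{y_k-\one x_0,\Delta_jy_k}_b+1_{\{m-j\le k<m\}}\ip{G_m(x_m),b^\top\Delta_jy_k}.
\end{multline*}
The first two terms are nonnegative. By Young's inequality, the third is bounded in absolute value by half of the second plus a constant times the summand of \eqref{eq:drift}. Next,
\begin{equation}\label{eq:yx}
 \norm{\Delta_j(b^\top y-x)}\le C\bigl(\norm{\Delta_jp}+\norm{\tilde e}\bigr),
\end{equation}
so the absolute values of the fourth term sum to at most \(Cj\rho(\cE_j^{1/2}+\norm{\tilde e})\).

Sum the inequality from \(-\infty\) up to an arbitrary index, and also over all of \(\mathbb Z\). Use \eqref{eq:dev} on the right, and use \eqref{eq:yx} to pass from \(\Delta_jy\) to \(\Delta_jx\) on the left. This bounds \(\cE_j\) by the right side of \eqref{eq:Ej} plus \(Cj\rho\,\cE_j^{1/2}\). Young's inequality absorbs the last term.

\paragraph{Step 3: Closing the estimates.}
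Apply Proposition~\ref{prop:osc} with \(\vartheta=1/(2C_1)\). This fixes \(J\), and we require \(\bar\delta\le1/J\). By \eqref{eq:oscu} and \eqref{eq:Ej},
\[
 \osc(p)^2+\cE_1\le C\bigl(\Theta+\norm e^2+(\delta+\alpha^{-2})Z\bigr).
\]
Since \(\Delta_1x=-g\), we also have \(Z+\sup_k\norm{p_k}^2\le C(\cE_1+\osc(p)^2)\). For \(\bar\delta\) small and \(\alpha_0\) large, the term in \(Z\) is absorbed. This proves \eqref{eq:T1}, in view of \eqref{eq:dev} and the stability of the recursion for \(w\).

Now take \(j=\lceil\delta^{-1/2}\rceil\le1/\delta\). From \(\norm g\le\norm{\Delta_jx}/j+\max_{l\le j}\norm{\Delta_lg}\) and \eqref{eq:Ej},
\[
 \norm p^2\le C\Bigl(\osc(p)^2+\max_{l\le j}\cE_l\Bigr)\le C\bigl(\Theta/\delta+\norm e^2+\norm p^2/\alpha^2\bigr).
\]
For \(\alpha_0\) large this proves \eqref{eq:T2}.

\paragraph{Step 4: Square summability.}
The run is eventually exact, with a constant weight \(\delta'\le\bar\delta\). Move the zero of the regularized operator to the origin. That operator then has the form \(\tilde G+\delta'I\), with \(\tilde G\in\cM\) and \(\tilde G(0)=0\). Call \(t\in[0,1]\) \emph{good} if every exact run on \(t\tilde G+\delta'I\) has \(\sum_kr_k^2<\infty\). We must show that \(1\) is good.

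At \(t=0\) the iteration is linear. For \(\delta'=0\) its matrix is block diagonal, with blocks \(1\) and \(\mathbf A\). The simple eigenvalue \(1\) moves to \(1-\delta'+O(\delta'^2)\). So \(0\) is good if \(\bar\delta\) is small.

If \(t\) is good, Steps 1--3 apply from every starting time. They give \(r_k\le Cr_l\) for \(l\le k\), and hence \((k+1)r_k^2\le Cr_0^2/\delta'\). By strong monotonicity, \(r_k\) is equivalent to \(\norm{(x_k,w_k)}\), with constants that depend on \(\delta'\) but not on \(t\). So there is \(k_0\), independent of the good \(t\), such that \(k_0\) iterations multiply the norm of any state by at most \(1/4\).

Changing \(t\) to \(t'\) changes the result of \(k_0\) iterations by at most \(C(k_0)|t-t'|\) times the norm of the initial state. Thus all \(t'\) within a fixed distance of a good \(t\) are good, and so \(1\) is good.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:criterion} and~\ref{thm:rates}}

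In Steps 1--3 we assume \eqref{eq:W} and derive (b), (c), (d), and Theorem~\ref{thm:rates}. Step~4 proves the converse implications.

\paragraph{Step 1: Anchored runs.}
Consider an \(\varepsilon\)-run with weights \eqref{eq:schedule}, and write \(t_k=k+\beta\). Given \(m\), let \(n\) be the largest index with \(t_n\le4t_m\). Freeze the weight and switch off the errors after time \(n\). The run is unchanged up to time \(n\), and Lemma~\ref{lem:track} applies with \(\rho\le Cr_m\). For small \(\varepsilon\), the error term in \eqref{eq:T2} is absorbed on the left, so
\[
 \sum_{k=m}^nr_k^2\le C\Bigl(\frac{t_mr_m^2}{\alpha}+\frac{R^2}{t_m}\Bigr).
\]
At least \(t_m\) indices satisfy \(2t_m\le t_k\le4t_m\). After enlarging \(\alpha_0\), one of them, \(m'\), satisfies
\[
 t_{m'}^2r_{m'}^2\le\tfrac12\,t_m^2r_m^2+CR^2 .
\]
Starting from \(m=0\), we obtain a sequence of times \(m\) with \(t_mr_m\le C(R+\beta r_0)\). Every \(k\) has such an \(m\le k\) with \(t_k\le4t_m\). By \eqref{eq:bias},
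\[
 \norm{G(x_j)}\le2\norm{G_j(x_j)}+\delta_jR\le Cr_j+\alpha R/t_j .
\]
Taking \(j=m\) proves (d). For an exact run, \eqref{eq:T1} also gives \(r_k\le C(r_m+\delta_mR)\). Taking \(j=k\) then proves Theorem~\ref{thm:rates}(i).

\paragraph{Step 2: Unanchored runs when a zero exists.}
Apply \eqref{eq:T1} with a constant weight and fixed errors \(e_m,\dots,e_n\), and let the weight tend to zero. Any finite part of a run depends continuously on the weight. So every unanchored \(\varepsilon\)-run of every \(G\in\cM\) satisfies
\begin{equation}\label{eq:U}
 \max_{m\le k\le n}r_k^2+\sum_{k=m}^nh_k^2+\sum_{k=m}^{n-1}\norm{\Delta_1p_k}^2\le C\Bigl(r_m^2+\sum_{k=m}^n\norm{e_k}^2\Bigr).
\end{equation}
If \(G(x^*)=0\), apply Lemma~\ref{lem:step} to \((x_k-x^*,y_k-\one x^*,p_k)\). The inner product is nonnegative. Summing and using \eqref{eq:U} gives
\[
 \sum_{k\le n}r_k^2\le C\Bigl(R^2+r_0^2+\varepsilon^2\sum_{k\le n}r_k^2\Bigr).
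\]
For small \(\varepsilon\) this proves (b). For exact runs, \eqref{eq:U} gives \(r_n\le Cr_k\) for all \(k\le n\), and Theorem~\ref{thm:rates}(ii) follows.

If \(F\) is \(\mu\)-strongly monotone, put \(\delta=\min\{\eta\mu,\bar\delta\}\ge c\mu/L\). The operator \(G-\delta(\cdot-x_0)\) is in \(\cM\), so an unanchored run on \(G\) is a run on this operator with constant weight \(\delta\). Lemma~\ref{lem:track} gives \(r_{m+k}^2\le Cr_m^2/(\delta(k+1))\) and \(r_{m+k}\le Cr_m\). So \(r\) halves every \(O(1/\delta)\) iterations, which proves Theorem~\ref{thm:rates}(iii).

\paragraph{Step 3: Unanchored runs when \(\inf\norm G=0\).}
For an exact run, \eqref{eq:U} shows that \(r_k\le Cr_0\), \(\sum_kh_k^2\le Cr_0^2\), and \(\Delta_1p_k\to0\). For any point \(z\), monotonicity gives
\[
 \ip{p_k,y_k-\one z}_b\ge-\norm{G(z)}\bigl(\norm{x_0-z}+C(k+1)r_0\bigr).
\]
Summing \eqref{eq:step} with origin \(z\) yields \(\limsup_n\norm{x_n-z}^2/n^2\le Cr_0\norm{G(z)}\). Since \(z\) is arbitrary, \(\norm{x_n-x_0}=o(n)\).

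Summing \eqref{eq:step} for the differences at lag \(j\) gives \(\norm{\Delta_jx_k}^2\le\norm{x_j-x_0}^2+Cr_0^2\). For fixed \(j\), we have \(\Delta_jx_k+jg_k\to0\) as \(k\to\infty\). Hence \(j\limsup_k\norm{g_k}\le o(j)\), so \(g_k\to0\). Because \(h_k\to0\), we get \(p_k\to0\) and then \(w_k\to0\). This proves (c).

\paragraph{Step 4: The converse implications.}
Clearly (b) implies (a). By Lemma~\ref{lem:signs} in Appendix~\ref{app:signs} and Proposition~\ref{prop:close}, (a) implies \eqref{eq:W}.

Assume (c), and suppose that \(G\) has a wandering run. A continuous, everywhere defined monotone operator is maximally monotone, so the closure of its range is convex \cite{bc}. As \(b\ge0\), this closure contains \(n^{-1}\sum_{k=0}^{n-1}g_k=(x_0-x_n)/n\), which tends to zero. Thus \(\inf\norm G=0\), while \(\norm{p_k}\) is a positive constant. This contradiction shows that (c) implies \eqref{eq:W}.

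Finally, suppose (a) fails. Take an \((\varepsilon/2)\)-cycle of a \(\mu\)-strongly monotone \(G\in\cM\). Keep its sequences \(x,w,p\), and replace \(y_k^i\) by \(G_k^{-1}(p_k^i)\). This moves \(y_k^i\) by at most \(\delta_k\norm{y_k^i-x_0}/\mu\). If all \(\delta_k\) are small enough, the result is an \(\varepsilon\)-run with \(\inf_kr_k>0\). This proves the last assertion of Theorem~\ref{thm:criterion}. Taking \(\beta\) large shows that (d) fails as well. \qed

\section{Conclusion}\label{sec:conclusion}

For fixed-coefficient methods on unconstrained monotone Lipschitz equations, robust convergence already implies the optimal anchored rate. A method-specific residual potential is not needed, and it is enough to rule out approximate cycles.

Three limitations remain. The compactness argument in Proposition~\ref{prop:osc} gives no explicit values for \(\alpha_0\), \(\bar\delta\), or \(C\). We do not know whether, for \(b\ge0\) and \(\gamma>0\), exact cycles define the same critical step size as approximate ones. Constraints and resolvent steps are not covered.

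\appendix

\section{Necessity of the Sign Conditions}\label{app:signs}

\begin{lemma}[Slow rotations]\label{lem:signs}
If \(\gamma\le0\) or some weight is negative, then condition (a) fails for every \(\Lambda>0\).
\end{lemma}

\begin{proof}
Identify \(\mathbb R^2\) with \(\mathbb C\). Fix a small \(\tau>0\), and let \(\omega=2\pi/N\) with \(N\to\infty\). We use \(x_k=\omega^{-1}\mathrm e^{\ii\omega k}\) and \(y_k^l=\zeta_lx_k\), for constants \(\zeta_l\in\mathbb C\).

If \(\gamma\le0\), take \(\zeta_l=1-\ii\omega(\kappa_l+\tau)\) and \(G(x)=\lambda x\), where
\[
 \lambda=\frac{1-\mathrm e^{\ii\omega}}{b^\top\zeta}=-\ii\omega+(\tau-\gamma)\omega^2+O(\omega^3).
\]

If \(b_j<0\), take \(\zeta_l=1-\ii\omega\kappa_l\) for \(l\ne j\), and \(\zeta_j=1+2\tau\omega-\ii\omega\kappa_j\). Let \(\Pi\) be the projection onto the disk of radius \(\omega^{-1}+\tau\), and put \(G(x)=\lambda x+\frac\Lambda2(x-\Pi x)\). For large \(N\), only the \(j\)th query lies outside the disk. There the second term equals \(\nu y_k^j\), with \(\nu=\frac\Lambda2\tau\omega(1+o(1))\). Choose
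\[
 \lambda=\frac{1-\mathrm e^{\ii\omega}-b_j\nu\zeta_j}{b^\top\zeta}=-\ii\omega+|b_j|\nu+O(\omega^2).
\]

In both cases \(\operatorname{Re}\lambda>0\) and \(|\lambda|\le\Lambda/2\) for large \(N\). So \(G\in\cM\) is strongly monotone. The choice of \(\lambda\) gives \(x_{k+1}=x_k-b^\top p_k\) exactly. Moreover \(p_k^l=-\ii\mathrm e^{\ii\omega k}+O(\tau)+o(1)\), and therefore \(y_k-\one x_k-(K*p)_k=O(\tau)+o(1)\). For small \(\tau\) and large \(N\), this is an \(\varepsilon\)-cycle.
\end{proof}

\section{Proof of Corollary~\ref{cor:threshold}}\label{app:threshold}

Condition (a) passes from \(\Lambda\) to all smaller values. By Lemma~\ref{lem:yosida}, it also passes to slightly larger values. So the stable set is an open interval \((0,\Lambda_*)\), possibly empty.

Consider an \(\varepsilon\)-cycle of a strongly monotone operator with zero \(x^*\). All sums and norms below are over one period, and we normalize \(\norm p=1\).

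\paragraph{Positivity of the threshold.}
Suppose \(b\ge0\) and \(\gamma>0\). Summing \eqref{eq:step} with origin \(x^*\) gives \(c\le C(\osc(p)^2+\varepsilon^2)\). Lipschitz continuity gives \(\osc(p)\le C\Lambda\). Here the constants do not depend on \(\Lambda\), so no cycle exists for small \(\Lambda\) and \(\varepsilon\). The converse is Lemma~\ref{lem:signs}.

For the two examples we use \(\sum_k\ip{g_k,x_k-x^*}=\frac12\norm g^2\). With monotonicity, this gives
\begin{equation}\label{eq:cyc}
 0\le\tfrac12\norm g^2+\sum_k\ip{p_k,y_k-\one x_k}_b .
\end{equation}

\paragraph{Extragradient.}
Let \(\Lambda<1\). Inequality \eqref{eq:cyc} reads \(\norm{p^1}^2\le\norm{p^2-p^1}^2+O(\varepsilon)\). Lipschitz continuity gives \(\norm{p^2-p^1}\le\Lambda\norm{p^1}+O(\varepsilon)\). For small \(\varepsilon\), these contradict \(\norm p=1\). At \(\Lambda=1\), the operator \(G=I\) leaves every \(x_0\) fixed, so (b) fails.

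\paragraph{Optimistic methods.}
Put \(t=\norm{\Delta_1p}^2\). Inequality \eqref{eq:cyc} gives \(t\ge2-1/\theta-O(\varepsilon)\). Up to errors, \(y_{k+1}-y_k=-(1+\theta)p_k+\theta p_{k-1}\). Lipschitz continuity therefore gives
\[
 t\le\Lambda^2\bigl(1+\theta(1+\theta)t\bigr)+O(\varepsilon).
\]
Since \(t/(1+\theta(1+\theta)t)\) increases with \(t\),
\[
 \Lambda^2\ge\frac{2\theta-1}{\theta^2(2\theta+1)}-O(\varepsilon).
\]
This proves stability below the stated threshold. At the threshold, take \(\cos\omega=1/(2\theta)\) and
\[
 \lambda=\frac{1-\mathrm e^{\ii\omega}}{1+\theta-\theta\mathrm e^{-\ii\omega}} .
\]
This number is purely imaginary, and its modulus is the stated value of \(\Lambda_*\). The operator \(G(x)=\lambda x\) has an exact run with \(y_k=\mathrm e^{\ii\omega k}\), so (b) fails. \qed

\end{document}
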